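# Stochastic Stability and a Square-Root Law for Hazing in the Repeated Prisoner's Dilemma with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated Prisoner's Dilemma with restarts, stable cooperation must begin with a hazing period of mutual defection, and many hazing periods can be stable at once. We ask which one a finite population keeps when its members occasionally experiment. Agents choose among all action sequences of length $m$, revise by imitation or by best reply, and mutate with a payoff-independent probability that tends to zero. For all payoffs $T>R>P>S$, every discount factor $\gamma\in(0,1)$ and every $m\ge2$, we show that, ties apart, a sufficiently large population concentrates on one explicit sequence. For large $m$ there are three sharply separated regimes: pure defection, the longest available hazing, and a hazing period independent of $m$. As $\gamma\to1$, this last period is
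$$(1+\sqrt2)\sqrt{\frac{T-S}{(R-P)(1-\gamma)}}+O(1),$$
although a bounded period would suffice for stability. It lies on a cycle of cheapest invasions, along which hazing grows one round at a time and then collapses.

## 1 Introduction

Employers impose probation, lenders start with small loans, and online platforms restrict new accounts. In each case a relationship begins unprofitably, so that neither side wants to begin it again. Too short a trial invites cheating, while too long a trial wastes the gains it was meant to protect.

Repeated games with restarts isolate this trade-off [1, 2]. Each agent plans a sequence of actions, and play returns to the first round whenever the two agents' actions differ. In the Prisoner's Dilemma (PD), cooperation is stable only after a *hazing period* of mutual defection. Russell, Leung and Turrini [3] studied this game under replicator dynamics. They showed that sufficiently patient agents have exponentially many stable sequences, and observed in simulations that longer hazing has larger basins of attraction.

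In that model the outcome depends on the initial population. A finite population with occasional mutations forgets its initial state, so one can ask how much hazing it sustains in the long run. Two forces compete. A mutant that hazes one round longer exploits the residents' first cooperative move. A mutant that hazes much less is exploited, but does far better against its own kind. We determine exactly where these forces balance.

**Contribution.** We allow all $2^m$ sequences and a broad class of revision rules, including the imitation process described in [3]. Mutations are payoff-independent and their probability tends to zero. The population size is fixed and sufficiently large, given the payoffs, $\gamma$ and $m$. Apart from explicit ties, we prove the following.

- Let $\varphi$ be the slope of the separatrix found in [3]. Cooperative stable sequences exist when $\varphi>0$, but one is selected only when $\varphi>1$. It defects for $\min\{K,m-1\}$ rounds and then cooperates forever, where $K$ is explicit and independent of $m$ (Theorem 8).
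- $K$ is finite exactly when $\gamma$ exceeds a second, higher threshold (Theorem 9).
- $K$ grows like $(1-\gamma)^{-1/2}$, with the constant given in the abstract. When $m>K$, the payoff lost per round is therefore of order $\sqrt{1-\gamma}$, against $1-\gamma$ for the best stable sequence (Theorem 10).

Under best reply, and when cheapest invasions are unique, we also show that the population follows a cycle of lengthening and collapsing hazing (Proposition 11).

**Paper Structure.** Sections 2 and 3 cover earlier work and the model. Section 4 compares hazing periods in pairs, and Section 5 proves the selection theorem. Section 6 describes the selected period, and Section 7 discusses limitations.

## 2 Related Literature

Berker and Conitzer [1] characterised optimal stable sequences in symmetric games with restarts and studied their computation. Fleischmann, Fragkia and Berker [2] treated asymmetric play. The closest work is [3], from which we take the game and the quantity $\varphi$. Its analysis is deterministic, and it names finite populations and exploration noise among its limitations.

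Initial defection also supports cooperation when agents can leave for new partners. Fujiwara-Greve and Okuno-Fujiwara [4] analysed the neutral stability of such trust-building strategies, and Graser et al. [5] studied their evolution under partner choice. Payoffs there depend on the pool of unmatched agents, so the game differs from ours. We know of no earlier determination of a stochastically stable hazing period.

Selection by rare mutations goes back to Kandori, Mailath and Rob [6] and Young [7], and our best-reply rule follows Kandori and Rob [8]. It has been applied to other repeated dilemmas in [9, 10]. The probabilistic part of our proof is Ellison's radius and modified coradius argument [11]. Levine and Modica [12] developed the related principle that, on a circuit of cheapest transitions, the state with the largest radius carries the most weight. Evolutionary cycles among three classical PD strategies appear in [13].

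These general tools require transition costs, which pairwise comparisons need not determine. Dal Bó and Pujals [14] show that third strategies matter for basins in repeated games. Our main task is to control arbitrary mixtures of the $2^m$ sequences, both as invaders and as residents.

## 3 Preliminaries

We recall the game, define the population process, and record two standard facts about rare mutations.

### 3.1 Repeated Prisoner's Dilemma with Restarts

Fix $T>R>P>S$, $\gamma\in(0,1)$ and $m\ge2$. A strategy is a sequence in $\mathcal S=\{C,D\}^m$ whose last action repeats forever. If two sequences first differ in round $n+1$, then rounds $1,\dots,n+1$ are replayed indefinitely.

We use discounted average payoffs, rescaled so that $R$ becomes $1$ and $P$ becomes $0$. This is a positive affine change of the matrix in [3]. Put
$$\theta=\frac{T-P}{R-P}>1,\qquad \ell=\frac{P-S}{R-P}>0,\qquad \lambda=\theta+\ell=\frac{T-S}{R-P},$$
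$$H=\frac1{1-\gamma},\qquad G_n=\sum_{i=0}^n\gamma^i,\qquad h_n=\frac{\gamma^n}{G_n}.$$
Note that $h_{n+1}<\gamma h_n$.

For a word $w$, let $U(w)=(1-\gamma)\sum_{i:\,w_i=C}\gamma^{i-1}$. If $s\ne t$ have longest common prefix $w$, of length $n$, the payoffs to $s$ are
$$A(s,t)=\frac{U(w)}{1-\gamma^{n+1}}+\beta h_n,\qquad A(s,s)=U(s)+\gamma^m\mathbf 1[s_m=C].\tag{1}$$
Here $\beta=\theta$ if $s_{n+1}=D$, and $\beta=-\ell$ if $s_{n+1}=C$.

A sequence is *stable* if it is a strict symmetric Nash equilibrium. The separatrix of [3], written for general $S$, has slope
$$\varphi=\frac{(R-P)\sum_{j=1}^{m-1}\gamma^j+R-T}{P-S}=\frac{G_{m-1}-\theta}{\ell}.\tag{2}$$

### 3.2 Finite Population Dynamics

Let $\Delta$ be the simplex on $\mathcal S$, and let $\Delta_N\subset\Delta$ be the states of a population of $N$ agents. At state $x$, sequence $s$ earns $(Ax)_s$. Each period consists of a revision step followed by a mutation step.

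**Definition 1.** A Markov revision rule is *admissible* if it is of one of two kinds.

- *Imitative.* No agent ever switches to a sequence that earns strictly less than its own. With positive probability nobody moves. Whenever $u$ and $u'$ are both in use and $u'$ earns strictly more, with positive probability one $u$-player switches to $u'$ and nobody else moves.
- *Best reply.* Each agent independently, with a fixed probability in $(0,1)$, adopts a uniformly chosen best reply.

The process in [3], where an agent copies a more successful one at a rate proportional to the payoff gap, is imitative.

In the mutation step, each agent independently with probability $\mu$ redraws its sequence from a fixed distribution with full support. The revision rule does not depend on $\mu$.

### 3.3 Stochastic Stability

For $\mu>0$ the chain has a unique stationary distribution $\pi_\mu$.

**Definition 2.** A state $x$ is *stochastically stable* if $\pi_\mu(x)$ does not tend to zero as $\mu\to0$.

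Let $c_N(x,y)$ be the least number of mutations in a possible history from $x$ to $y$. It satisfies the triangle inequality, and $c_N(x,y)\le N\|x-y\|_1/2$. Implied constants in estimates as $\mu\to0$ may depend on everything except $\mu$.

**Lemma 1.**

(a) *Let $Z$ be a set of states that can be reached from every state without mutation. From any start, the probability of at least $n$ mutations, up to and including the first period that ends in $Z$, is $O(\mu^n)$.*

(b) *For $x\ne y$, let $p(y,x)$ be the probability that the chain started at $y$ visits $x$ before returning to $y$. Then $\pi_\mu(x)\,\mu^{c_N(x,y)}=O\big(\pi_\mu(y)\,p(y,x)\big)$.*

*Proof.* (a) The expected time to reach $Z$ is bounded uniformly for small $\mu$. So the probability that the first period with a mutation comes by then, and contains exactly $i$ mutations, is $O(\mu^i)$. Apply the Markov property and induct on $n$.

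(b) Watching the chain only on $\{x,y\}$ gives $\pi_\mu(x)p(x,y)=\pi_\mu(y)p(y,x)$. A cheapest history without repeated states shows that $p(x,y)$ is at least a constant times $\mu^{c_N(x,y)}$. ∎

## 4 Repeated Games with Restarts: Competing Hazing Periods

In this section we group sequences by their hazing period and compare the groups in pairs.

For $0\le k\le m$, *class $k$* consists of the sequences with exactly $k$ initial defections. It contains the *threshold sequence* $s^k=D^kC^{m-k}$. Thus $s^m$ is pure defection and $s^{m-1}$ is the last-step cooperator of [3]. Let $e_k$ be the state in which everyone plays $s^k$. Its payoff is $v_k=\gamma^k$ for $k<m$, and $v_m=0$.

For a word $w$, define
$$M(w)=1-(1-\gamma)\sum_{i:\,w_i=D}\gamma^{i-1},\qquad \Gamma(w)=1+\sum_{i:\,w_i=D}\gamma^{i}.$$
The first formula in (1) then becomes (see Appendix A)
$$A(s,t)=M(w)-h_n\big(\Gamma(w)-\beta\big).\tag{3}$$
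For $w=D^kC^i$ we have $M(w)=\gamma^k$ and $\Gamma(w)=G_k$. If $u$ is in class $j$ and $z$ is in a class $k>j$, then (1) gives
$$A(u,z)=-\ell h_j,\qquad A(z,u)=\theta h_j.\tag{4}$$

Let $k_0=\min\{k:G_k>\theta\}$, with $\min\emptyset=\infty$, and let
$$I=\{k:k_0\le k<m\}\cup\{m\}.$$
By (2), $I$ has more than one element exactly when $\varphi>0$.

**Lemma 2.** *Let $u,z\in\mathcal S$.*

(a) *If both begin with $D^n$, then $A(u,z)\ge-\ell h_n$.*

(b) *If both begin with $w$ and $\Gamma(w)>\theta$, then $A(u,z)\le M(w)$, with equality only if $u=z=wC^{m-|w|}$.*

(c) *If $z$ is in a class $k\notin I$, then $A(u,z)\le\theta h_k$.*

(d) *If $z$ is in a class $k\in I$, then $A(u,z)\le v_k$, with equality only if $u=z=s^k$.*

*Proof.* Part (a) follows from (1), since $U\ge0$ and $h_n$ decreases.

For (b), appending $C$ to a word changes neither $M$ nor $\Gamma$, while appending $D$ lowers $M$ and raises $\Gamma$. If $u\ne z$, then (3) gives a strict inequality. If $u=z$, then $A(u,u)\le M(u)\le M(w)$, and the last step is strict if $u$ defects after $w$.

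For (c), we have $G_k\le\theta$. If $u$ is in another class, use (4). If $u=z$, then $A(u,z)\le\gamma^k=G_kh_k\le\theta h_k$. Otherwise (3) gives $A(u,z)\le\gamma^k+h_k(\theta-G_k)=\theta h_k$.

For (d), lower classes earn a negative amount against $z$, and higher classes earn $\theta h_k<\gamma^k$. Within a class $k<m$, apply (b) to $w=D^kC$. Class $m$ has only one member. ∎

So $s^k$ is stable exactly when $k\in I$. When $\varphi>0$, the best stable sequence is $s^{k_0}$.

For distinct $j,k\in I$, the *invasion odds*
$$\omega(k,j)=\frac{v_k-A(s^j,s^k)}{v_j-A(s^k,s^j)}$$
give the ratio of $s^j$-players to $s^k$-players at which the two earn the same. Define
$$\rho_k=\min_{j\in I\setminus\{k\}}\omega(k,j),\qquad r_k=\frac{\rho_k}{1+\rho_k},\qquad r^*=\max_{k\in I}r_k,$$
and let $\sigma(k)$ be the smallest minimising $j$. If $I=\{m\}$, set $\rho_m=\infty$ and $r_m=1$.

To evaluate these, define for $k\ge k_0$
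$$f_k=\frac{G_k-\theta}{\gamma G_k+\ell},\qquad b_k=\min_{k_0\le j<k}b_{k,j},\qquad b_{k,j}=\frac{\gamma^{k-j}G_j+\ell}{G_j-\theta}.\tag{5}$$
These numbers do not depend on $m$. The $f_k$ strictly increase, and $f_k<1$ because $(1-\gamma)G_k<1<\lambda$. The $b_k$ strictly decrease from $b_{k_0}=\infty$.

**Definition 3.** Suppose $k_0<\infty$, and let $L=\min\{k\ge k_0:b_k\le f_k\}$. Set $K=L$ if $b_L>f_{L-1}$, and $K=L-1$ if $b_L<f_{L-1}$. In a tie, $K$ takes both values. If $L=\infty$, set $K=\infty$.

**Lemma 3.** *The maximiser of $\rho_k$ over $I$ is $m$ if $\varphi<1$, and $\min\{K,m-1\}$ if $\varphi>1$. If $\varphi=1$, the maximisers are $m-1$ and $m$.*

*If $\varphi>0$, every orbit of $\sigma$ enters a single cycle*
$$J\to J+1\to\dots\to L_m\to J,$$
*and this cycle contains the maximisers. If $L<m$, then $L_m=L$.*

*Proof.* The case $\varphi\le0$ is trivial, so assume $\varphi>0$. By (4),
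$$\omega(k,j)=\frac{v_k-\theta h_k}{v_j+\ell h_k}\quad(j>k),\qquad \omega(k,j)=\frac{v_k+\ell h_j}{v_j-\theta h_j}\quad(j<k).$$
The minimum over $j>k$ is attained only at $j=k+1$. It equals $f_k$ for $k\le m-2$, equals $\varphi>f_{m-1}$ for $k=m-1$, and is infinite for $k=m$. Hence it strictly increases in $k$. The minimum over $j<k$ equals $b_k$ for $k<m$ and $1/\varphi$ for $k=m$. It strictly decreases in $k$, since $v_k$ does.

There is therefore an index $L_m>k_0$ with $\sigma(k)=k+1$ for $k<L_m$ and $\sigma(k)<k$ for $k\ge L_m$. This gives the cycle, with $J=\sigma(L_m)$. The maximisers lie in $\{L_m-1,L_m\}$.

If $L<m$, then $L_m=L$, $\rho_{L-1}=f_{L-1}$ and $\rho_L=b_L$. So the maximiser is $K\le m-1$. In this case $1/\varphi<b_L\le f_L<1$, so $\varphi>1$.

If $L\ge m$, then $K\ge m-1$. We have $\rho_k=f_k$ for $k\le m-2$, while
$$\rho_{m-1}=\min\{\varphi,b_{m-1}\}>f_{m-1},\qquad \rho_m=1/\varphi<b_{m-1}.$$
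Comparing $\varphi$ with $1/\varphi$ finishes the proof. ∎

When $L<m$, every $\rho_k$ is below $1$. Each stable threshold sequence is then risk-dominated by another, so risk dominance cannot choose among them.

## 5 Selection of the Hazing Period

We now show that the pairwise comparison decides the long-run outcome on the whole strategy space. We treat arbitrary invaders first, and then arbitrary residents.

### 5.1 The Cheapest Invasion

Mutants could defect late in a relationship, or harm the resident to the benefit of a third sequence. The next lemma shows that no such invasion is cheaper than the pairwise one.

**Lemma 4.** *Let $k\in I$, $s=s^k$ and $u\ne s$, and put $\alpha_u=A(s,s)-A(u,s)>0$. For every $z\in\mathcal S$,*
$$d(u,z):=\frac{\alpha_u}{\rho_k}-\big[A(u,z)-A(s,z)\big]\ge0.$$
*If $\rho_k<\infty$, equality requires $u=z=s^j$ with $\omega(k,j)=\rho_k$. Moreover, $s$ is the unique best reply on $Q_k=\{x\in\Delta:x_s>1-r_k\}$.*

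*Proof.* Call $A(u,z)-A(s,z)$ the gain. Let $w$, of length $n$, be the longest common prefix of $u$ and $s$. The gain is zero unless $z$ begins with $w$.

**Case 1: $n<k$.** Here $u$ is in class $n$, and $\alpha_u=v_k+\ell h_n$. If $z$ begins with $D^{n+1}$, the gain is negative by (4) and Lemma 2(a).

Otherwise $z$ is in class $n$, and $A(s,z)=\theta h_n$. If $n\notin I$, the gain is at most zero by Lemma 2(c). If $n\in I$, Lemma 2(d) bounds it by $v_n-\theta h_n=\alpha_u/\omega(k,n)$, with equality only if $u=z=s^n$.

**Case 2: $n\ge k$.** Here $w=D^kC^{n-k}$, the sequence $u$ begins with $wD$, and (3) gives $\alpha_u=h_n(G_k-\theta)$. The gain is negative for $z=s$. If $k=m-1$, the only other possibility is $z=u=s^m$, with gain $\ell h_k=\alpha_u/\omega(k,m)$.

Suppose then that $k\le m-2$, so that
$$\frac{\alpha_u}{\omega(k,k+1)}=h_n(\gamma G_k+\ell).$$

If $z$ begins with $wD$, then $A(s,z)=\gamma^k-h_n(G_k+\ell)$. By Lemma 2(b),
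$$A(u,z)\le M(wD)=\gamma^k-(1-\gamma)h_nG_n\le\gamma^k-(1-\gamma)h_nG_k.$$
So the gain is at most $h_n(\gamma G_k+\ell)$. Equality forces $n=k$ and $u=z=s^{k+1}$.

If $z\ne s$ begins with $wC$, then $A(u,z)=A(u,s)<\gamma^k$. Also $A(s,z)=\gamma^k-h_{n'}(G_k+\ell)$ for some $n'>n$. Since $h_{n'}<\gamma h_n$, the gain is strictly below $h_n(\gamma G_k+\ell)$.

This proves the bound and its equality condition. Finally,
$$(Ax)_s-(Ax)_u=\alpha_u\Big(x_s-\frac{1-x_s}{\rho_k}\Big)+\sum_{z\ne s}x_z\,d(u,z),\tag{6}$$
which is positive on $Q_k$. ∎

Conversely, any share of mutants above $r_k$ suffices, and every other population in class $k$ is strictly easier to invade.

**Lemma 5.** *Let $y\in\Delta$ be supported in class $k$.*

(a) *If $k\notin I$, then $s^m$ is the unique best reply to $(1-p)y+pe_m$ for all $p\in(0,1]$.*

(b) *Let $k\in I$, $|I|\ge2$ and $j=\sigma(k)$. There is $p_0\le r_k$ such that $s^j$ is the unique best reply to $(1-p)y+pe_j$ for all $p\in(p_0,1]$. If $y\ne e_k$, one can take $p_0<r_k$.*

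*Proof.* (a) By (4) and Lemma 2(c), $s^m$ is a best reply to $y$. It is also the unique best reply to itself.

(b) Write $t=s^j$ and $i=\min\{j,k\}$. Class $k$ and $t$ lie in opposite branches after the prefix $D^i$. Let $u\ne t$, and recall that $A(u,t)<A(t,t)$.

If $u$ does not begin with $D^i$, it does worse than $t$ against $y$, by (4) and Lemma 2(a). If $u$ is in the branch of $t$, it does equally well against $y$. In both cases $t$ beats $u$ for every $p>0$.

If $u$ is in the other branch, then $A(u,t)=A(s^k,t)$. Also $(Ay)_t=A(t,s^k)$. With $\bar v=\max_z(Ay)_z$, the advantage of $t$ over $u$ is at least
$$p\,\big[v_j-A(s^k,t)\big]-(1-p)\big[\bar v-A(t,s^k)\big].$$
This affine function is positive at $p=1$, and equals $(1-r_k)(v_k-\bar v)$ at $p=r_k$. By Lemma 2(d), $\bar v\le v_k$, with equality only if $y=e_k$. ∎

### 5.2 Mixed Populations Can Reach a Single Class

Lemma 5 concerns populations with one hazing period. We now show that imitation can lead to such a population from anywhere.

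Call the segment from $x$ to $y$ in $\Delta$ *improving* if, at each of its interior points, every sequence with $y_s>x_s$ earns strictly more than every sequence with $y_s<x_s$.

**Lemma 6.** *From every $x\in\Delta$, a finite chain of improving segments leads to a state supported in one class.*

*Proof.* Let $\mathcal S_w$ be the set of sequences beginning with $w$. They all earn the same against any given opponent outside $\mathcal S_w$. Their payoff differences are therefore linear functions of the coordinates in $\mathcal S_w$ alone.

We prove the following by downward induction on $|w|$. From any state, improving segments that change only coordinates in $\mathcal S_w$ can equalise the payoffs of the sequences in use in $\mathcal S_w$. If $w=D^n$, they can also leave those sequences in a single class. The empty word then gives the lemma.

For $|w|=m$ there is nothing to prove. Otherwise apply the hypothesis to $wC$ and then to $wD$. The second application preserves the equalities created by the first. If either branch is unused, we are done.

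If both are used, hold fixed the total mass of $\mathcal S_w$ and the proportions inside each branch. Vary the share $p$ of that mass which lies in $\mathcal S_{wD}$. By linearity, the equalities inside each branch persist. The payoff advantage $g(p)$ of the $D$-branch over the $C$-branch is affine in $p$. Move $p$ in the direction of the sign of $g$ until $g=0$ or $p\in\{0,1\}$. This segment is improving and equalises the payoffs in use.

Now let $w=D^n$. Against $\mathcal S_{wD}$, the $C$-branch earns $-\ell h_n$ and the $D$-branch earns at least $-\ell h_{n+1}$. Hence $g(1)>0$. If $g(p)\ge0$, then $g>0$ on $(p,1]$, and we move to $1$. If $g(p)<0$, then $g<0$ on $[0,p]$, and we move to $0$. Either way, one class remains in $\mathcal S_w$. ∎

This gives a bound for every state, so we never need to list the recurrent classes of the revision rule.

**Lemma 7.** *There are $\delta>0$ and $N_1$, depending only on the game, such that for all $N\ge N_1$, all admissible rules and all $x\in\Delta_N$,*
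$$\min_{k\in I}c_N(x,e_k)\le N(r^*-\delta).$$

*Proof.* We first show that improving segments are almost free under imitation. Suppose the segment from $x$ to $y$ is improving, and that $x^N,y^N\in\Delta_N$ tend to $x,y$. We claim that $c_N(x^N,y^N)=o(N)$.

Decompose $y-x$ into transfers of mass $a_{uu'}\ge0$ from shrinking sequences $u$ to growing sequences $u'$. Fix a small $\zeta>0$, and consider the part of the segment with parameter in $[\zeta,1-\zeta]$. On a neighbourhood of this part, the strict payoff inequalities hold and all the sequences involved are in use.

Start within $O(1/N)$ of the point with parameter $\zeta$. Make single switches so that, by parameter $\zeta+\tau$, exactly $\lfloor N\tau a_{uu'}\rfloor$ agents have moved from $u$ to $u'$. This path stays within $O(1/N)$ of the segment, so for large $N$ it needs no mutation. Bridging the two ends costs $O(\zeta N)+o(N)$. As $\zeta$ is arbitrary, the claim follows.

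Now suppose the lemma fails. Then there are sizes $N\to\infty$, rules and states $x^N$ with
$$\liminf\ \min_{k\in I}c_N(x^N,e_k)/N\ge r^*.$$
Passing to a subsequence, we may assume that $x^N$ converges and that the rules are all of one kind.

At cost $o(N)$ we can reach states $y^N\to y$, with $y$ supported in one class. For imitative rules this follows from Lemma 6 and the claim. Under best reply, all agents can adopt the same sequence in one step, and we pass to a subsequence on which this sequence is constant.

If $y=e_k$ with $k\in I$, we have a contradiction, since $r^*>0$. Otherwise Lemma 5 gives $j\in I$ and $p<r^*$ such that $s^j$ is the unique best reply on the closed segment from $(1-p)y+pe_j$ to $e_j$. Reaching the start of this segment, up to rounding, costs at most $Np+o(N)$. The rest costs $o(N)$ under imitation, because the segment is improving, and nothing under best reply. This is again a contradiction. ∎

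### 5.3 The Selected Sequence

**Theorem 8.** *Fix $T>R>P>S$, $\gamma\in(0,1)$ and $m\ge2$. There is $N_0$ such that, for all $N\ge N_0$ and all admissible rules, every stochastically stable state is $e_k$ for a maximiser $k$ of $\rho_k$. In particular, as $\mu\to0$:*

- *if $\varphi<1$, then $\pi_\mu(e_m)\to1$;*
- *if $\varphi>1$ and $K$ is single-valued, then $\pi_\mu(e_{\min\{K,m-1\}})\to1$.*

*Proof.* We follow Ellison's argument [11].

**Escaping from $e_k$.** Fix $k\in I$. On $Q_k$, the sequence $s^k$ is in use and is the unique best reply, by Lemma 4. So nobody abandons it except by mutation, and $e_k$ can be reached without mutation. Starting from $e_k$, leaving $Q_k$ takes at least $Nr_k$ mutations.

Apply Lemma 1(a) with $Z$ consisting of $e_k$ and the states outside $Q_k$, and then Lemma 1(b). This gives
$$\pi_\mu(x)\,\mu^{c_N(x,e_k)}=O\big(\pi_\mu(e_k)\,\mu^{Nr_k}\big)\qquad(x\notin Q_k).\tag{7}$$
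For $x\in Q_k\setminus\{e_k\}$ we have $c_N(x,e_k)=0$, and reaching $x$ from $e_k$ needs a mutation. Hence $\pi_\mu(x)=O(\mu)$ for these states.

**Following cheapest invasions.** Suppose $|I|\ge2$. By Lemma 5(b), $\lfloor Nr_k\rfloor+1$ mutants playing $s^{\sigma(k)}$ can take over from $e_k$ with no further mutation. So (7) yields
$$\pi_\mu(e_k)\,\mu^{Nr_k}=O\big(\mu^{-1}\,\pi_\mu(e_{\sigma(k)})\,\mu^{Nr_{\sigma(k)}}\big).$$
By Lemma 3, the orbit of $k$ meets a maximiser within $m$ steps. Therefore
$$\pi_\mu(e_k)\,\mu^{Nr_k}=O\big(\mu^{Nr^*-m}\big)\qquad(k\in I).\tag{8}$$
This also holds trivially when $I=\{m\}$. If $r_k<r^*$, then (8) gives $\pi_\mu(e_k)\to0$ as soon as $N(r^*-r_k)>m$.

**All other states.** Let $x\notin\{e_k:k\in I\}$, and choose $k$ as in Lemma 7. If $x\in Q_k$, then $\pi_\mu(x)=O(\mu)$. Otherwise (7) and (8) give $\pi_\mu(x)=O(\mu^{N\delta-m})$, which tends to zero once $N\delta>m$.

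Lemma 3 identifies the maximisers. ∎

From now on, *selected* refers to the outcome in Theorem 8. In the range $0<\varphi<1$, stable cooperative sequences exist, yet pure defection is selected. Sequences that return to defection after cooperating are never selected, even when they are stable.

## 6 The Length and Cost of the Selected Hazing Period

We now describe how the selected sequence depends on the parameters, and how the population moves between conventions.

### 6.1 Three Regimes for Long Sequences

Define
$$\gamma_1=1-\frac1\lambda=\frac{T-R+P-S}{T-S},\qquad \gamma_2=1-\frac1{H_2},\qquad H_2=\theta+\frac{\ell+\sqrt{\ell^2+4\ell(\lambda-1)}}2.$$
Since $H_2>\theta+\ell$, we have $\gamma_1<\gamma_2$.

**Theorem 9.** *Fix the payoffs and $\gamma$.*

(a) *If $\gamma\le\gamma_1$, pure defection is selected for every $m$.*

(b) *If $\gamma_1<\gamma\le\gamma_2$, the last-step cooperator is selected for all large $m$.*

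(c) *If $\gamma>\gamma_2$, then $K$ is finite, and $s^K$ is selected for all large $m$. In a tie, the stochastically stable states are among the two candidates.*

*Proof.* By (2), $\varphi$ increases strictly with $m$ towards $(H-\theta)/\ell$. This limit exceeds $1$ exactly when $\gamma>\gamma_1$. That proves (a), and gives $\varphi>1$ for large $m$ in the other two cases.

It remains to decide when $L$ is finite. As $k\to\infty$,
$$f_k\uparrow\frac{H-\theta}{H-1+\ell},\qquad b_k\downarrow\frac{\ell}{H-\theta}.$$
For the second limit, every $b_{k,j}$ exceeds the stated value, and $j=\lfloor k/2\rfloor$ approaches it. Both sequences are strictly monotone. So $L<\infty$ exactly when $(H-\theta)^2>\ell(H-1+\ell)$. For $H>\theta$, this is equivalent to $H>H_2$. ∎

The threshold $\gamma_1$ coincides with the one Blonski, Ockenfels and Spagnolo [15] obtained for the ordinary repeated PD. With restarts, crossing it is not enough to secure the gains from cooperation. In regime (b), the selected sequence improves on pure defection by only $(R-P)\gamma^{m-1}$ per round, which vanishes as $m$ grows.

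For $(T,R,P,S)=(5,3,1,0)$ and large $m$, stable cooperation exists once $\gamma>0.5$, while $\gamma_1=0.6$ and $\gamma_2\approx0.683$.

### 6.2 The Square-Root Law

For patient agents, $k_0$ stays bounded. The selected period does not.

**Theorem 10.** *Fix the payoffs, let $\gamma\to1$, and let $J$ minimise $b_{L,j}$. Then*
$$K=(1+\sqrt2)\sqrt{\lambda H}+O(1),\qquad J=\sqrt{\lambda H}+O(H^{1/4}).$$
*For $m>K$, the discounted average payoff of the selected sequence, in the original units, is*
$$R-(1+\sqrt2)\sqrt{(T-S)(R-P)(1-\gamma)}+O(1-\gamma).$$

*Proof.* Put $\eta=-\ln\gamma$ and $\Lambda=\sqrt{\lambda/\eta}=\sqrt{\lambda H}+o(1)$. Implied constants now depend only on the payoffs.

For $\Lambda\le k\le3\Lambda$, the bounds $(k+1)(1-\eta k)\le G_k\le k+1$ give $G_k=k+O(1)$. Hence
$$\ln f_k=\eta+\ln\Big(1-\frac\theta{G_k}\Big)-\ln\Big(1+\frac{\ell}{\gamma G_k}\Big)=-\frac\lambda k+O(\eta).$$

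For any $k_0\le j<k$, write $\xi=j+1+\ell$. Then
$$b_{k,j}\ge\gamma^{k-j}\,\frac{G_j+\ell}{G_j-\theta},\qquad \ln\frac{G_j+\ell}{G_j-\theta}\ge\frac{\lambda}{G_j+\ell}\ge\frac\lambda\xi.$$
Using $\lambda=\eta\Lambda^2$, we obtain
$$\ln b_{k,j}\ge\eta\Big(2\Lambda-k+\frac{(\xi-\Lambda)^2}{\xi}-1-\ell\Big).\tag{9}$$

Now let $2\Lambda\le k\le3\Lambda$ and take $j=\lceil\Lambda\rceil$, which lies in $[k_0,k)$ for $\gamma$ near $1$. Since $\gamma^{j-k}=1+O(\sqrt\eta)$,
$$\ln b_{k,j}=-\eta(k-j)+\ln\Big(1+\frac{\ell\gamma^{j-k}}{G_j}\Big)-\ln\Big(1-\frac\theta{G_j}\Big)=\eta(2\Lambda-k)+O(\eta).$$
Together with (9), this shows that $\ln b_k=\eta(2\Lambda-k)+O(\eta)$. Therefore
$$\frac1\eta\ln\frac{b_k}{f_k}=2\Lambda-k+\frac{\Lambda^2}{k}+O(1)\qquad(2\Lambda\le k\le3\Lambda).$$
The main term vanishes at $k=(1+\sqrt2)\Lambda$ and has derivative below $-1$. Since $b_k/f_k$ is decreasing, $L=(1+\sqrt2)\Lambda+O(1)$, and the same holds for $K$.

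At $k=L$ and $j=J$, inequality (9) forces $(\xi-\Lambda)^2/\xi=O(1)$. Hence $J=\Lambda+O(\sqrt\Lambda)$.

Finally, $m>K$ implies $\varphi>1$ for $\gamma$ near $1$. The selected payoff is then $P+(R-P)\gamma^K$, and $\gamma^K=1-\eta K+O(\eta)$. ∎

The cost can be large at moderate discount factors. Take $(T,R,P,S)=(5,3,1,0)$, $\gamma=0.9$ and $m\ge16$. Then (5) gives
$$f_{14}\approx0.777,\qquad f_{15}\approx0.785,\qquad b_{14}\approx0.854,\qquad b_{15}\approx0.784,$$
so $K=L=15$, with $J=6$. Two rounds of hazing would be stable and would pay $2.62$ per round. The population selects fifteen rounds and earns about $1.41$.

### 6.3 Lengthening and Collapse

Under best reply, the map $\sigma$ also gives the order in which conventions replace one another. Call a state *monomorphic* if all agents use the same sequence.

**Proposition 11.** *Let $\varphi>0$ and $k\in I$, and suppose that $j=\sigma(k)$ is the only minimiser of $\omega(k,\cdot)$. Under the best-reply rule with $N$ sufficiently large, start at $e_k$. The first other monomorphic state visited is $e_j$ with probability $1-O(\mu)$.*

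*Proof.* Write $s=s^k$, $t=s^j$ and $n=\lfloor Nr_k\rfloor+1$. By (6) and the equality condition in Lemma 4, the best replies to $(1-r_k)e_k+r_ke_j$ are exactly $s$ and $t$. Both are stable, so by linearity no third sequence is a best reply anywhere on the edge from $e_k$ to $e_j$. By compactness, the same holds on a neighbourhood $W$ of this edge.

Consider an excursion from $e_k$, stopped at the next monomorphic state. It ends at $e_j$ with probability at least a constant times $\mu^n$. By Lemma 1(a), it contains more than $n$ mutations with probability $O(\mu^{n+1})$. It suffices to show that an excursion with at most $n$ mutations ends at $e_k$ or $e_j$.

If $s$ remains the unique best reply throughout, the excursion ends at $e_k$, since $n<N$. Otherwise let $x$ be the first state at which some $u\ne s$ earns at least as much as $s$. The number of agents not playing $s$ at $x$ is at least $Nr_k$, and at most the number of mutations so far. Thus $x_s=1-r_k+O(1/N)$, and at most one mutation remains.

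Equation (6) now gives $\sum_{z\ne s}x_zd(u,z)=O(1/N)$. By Lemma 4, the number of agents playing neither $s$ nor $t$ is bounded independently of $N$. Revision inside $W$ cannot increase this number. For large $N$ the excursion therefore stays in $W$ and ends at $e_k$ or $e_j$. ∎

In the example above, the typical order of hazing periods is $6,7,\dots,15,6,\dots$, with almost all time spent at $15$. For patient agents and $m>L$, Theorem 10 shows that the collapse divides the hazing period by about $1+\sqrt2$.

### 6.4 Imperfect Restarts

The model in [3] also allows an accidental restart with probability $\varepsilon\in(0,1)$ after each round of agreement. The payoff matrix derived there is a positive multiple of the error-free matrix with discount factor $q=\gamma(1-\varepsilon)$. All our results therefore hold with $q$ in place of $\gamma$.

In particular, a cooperative sequence is selected for $\gamma$ near $1$ and $m$ large if and only if
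$$\varepsilon<\frac{R-P}{T-S}.$$
This is strictly stronger than the condition $\varepsilon<(R-P)/(T-P)$ found in [3] for such a sequence to exist.

## 7 Discussion

In a large population with rare, payoff-independent mutations, the many stable sequences of the restart game reduce to one, apart from ties. For patient agents with long sequences, the selected hazing period has the order of the geometric mean of the shortest stable period and the horizon $1/(1-\gamma)$. The population approaches the payoff of full cooperation, but much more slowly than the best equilibrium does.

The result has limitations. We take $\mu\to0$ first, and the required population size depends on $m$ and $\gamma$. Moving between conventions needs a number of mutations proportional to $N$, so the relevant times are very long. Stochastic stability is also known to depend on the form of the noise [16], and our theorem does not cover logit choice or fitness-proportional Moran reproduction.

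It remains open whether a square-root law holds under those processes. The same question can be asked when a restart brings a new partner, as in [4].

## Appendix A: Additional Derivations

We derive (3). For a word $w$ of length $n$, the definitions give
$$M(w)=U(w)+\gamma^n,\qquad 1-\gamma M(w)=(1-\gamma)\Gamma(w),\qquad 1-\gamma^{n+1}=(1-\gamma)G_n.$$
Hence
$$M(w)-\frac{U(w)}{1-\gamma^{n+1}}=\frac{\gamma^n\big(1-\gamma M(w)\big)}{1-\gamma^{n+1}}=h_n\Gamma(w).$$
Substituting this into (1) gives (3).
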